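\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A One-Step Proof of the Error Bound for\\ Distribution-Free One-Pass Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that reads a drifting data stream only once has to forget old observations while averaging enough of them to suppress noise. Zhao and Zhou quantified this balance in a high-probability error bound for DFOP, which is recursive least squares with a forgetting factor. Their proof combines a concentration theorem for vector martingales, summation by parts and a union bound over time. In this paper we give a short, self-contained proof that needs none of the three. The noise and the drift are each measured by a scalar, the two scalars obey the same contracting recursion, and one induction bounds the exponential moment of either. The resulting bound implies the original one with its constants, and it replaces the dependence on $\ln(2t/\delta)$ by a dependence on $\ln(2/\delta)$.
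\end{abstract}

\noindent\textit{Keywords:} non-stationary learning, one-pass learning, forgetting factor, martingale concentration

\section{Introduction}
When data arrive as a stream, the concept behind them often moves, and past items may be too numerous to keep. Least squares with exponential forgetting answers both difficulties. Zhao and Zhou \cite{ZZ17} studied this estimator under the name DFOP. Their main result, Theorem~2 of that paper, bounds its error with high probability when the concept follows a martingale. For a forgetting factor $\mu$, the bound has a transient term, a noise term of order $\mu^{1/2}$ and a drift term of order $\mu^{-1/2}$, with no explicit dependence on the dimension.

A proof has to overcome two obstacles. The first is that the error is a \textit{vector}, so that a scalar inequality applied direction by direction brings in the dimension. The second is \textit{dependence}: the drift is multiplied by matrices built from the features, and the product need not be a martingale difference. In \cite{ZZ17} the first obstacle is handled by a large deviation theorem of Juditsky and Nemirovski \cite{JN08}. The second is handled by summing by parts, applying that theorem to each of $t$ partial sums, taking a union bound, and estimating the series $\sum_k\mu(1-\mu)^{k-1}\sqrt{k}$.

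In this work we avoid both obstacles by a choice of the quantities to follow. For the drift, we follow the discounted mean squared distance from the present concept to the past ones. This scalar does not involve the features. For the noise, we follow the squared norm of the discounted noise sum, normalized by the largest feature seen so far. In one step, each scalar shrinks by the factor $1-\mu$ and gains a centered cross term and a square. H\"older's and Jensen's inequalities then show that its exponential moment, suitably scaled, never exceeds $e$. No concentration theorem is imported.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} states two lemmas and the theorem, and Section~\ref{sec:conclusion} concludes. The whole proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:conditions} matches our conditions with the original ones.

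\section{Related Work}
\label{sec:related}
\textbf{Least Squares with Forgetting.} The analysis in \cite{ZZ17} builds on that of Guo, Ljung and Priouret \cite{GLP93}. A journal version appeared as \cite{ZWX21}. We have not consulted its text, and our comparisons refer to \cite{ZZ17}. Splitting the error into drift and noise through the normal equations is standard for weighted linear bandits \cite{RVC19,WZZ23}, and Lemma~\ref{lem:split} starts in this way. The identity obtained is the one that \cite{ZZ17} reaches through summation by parts. The bandit papers bound the noise by self-normalized inequalities, whose radii contain a dimension-dependent determinant term.

\textbf{Vector Concentration.} Dimension-free inequalities for vector martingales can be obtained by reduction to the plane \cite{KS91} or from the smoothness of the norm \cite{Pin94,JN08}. The short argument of Jin et al.\ \cite{JNG19} uses Lieb's concavity theorem and has a logarithm of the dimension in its bound. One could shorten the proof in \cite{ZZ17} by applying \cite{JN08} directly to the discounted sums. That shortcut still imports the vector inequality. It also needs a deterministic bound on the features, and it needs the drift to stay centered after multiplication by the feature matrices.

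\textbf{Recursions for Exponential Moments.} The closest technique comes from stochastic gradient descent. Harvey, Liaw, Plan and Randhawa \cite[Section~4]{HLPR19} control a contracting nonnegative process by a recursion on its moment generating function. Cutler, Drusvyatskiy and Harchaoui \cite[Proposition~29]{CDH23} use H\"older's inequality to allow unbounded noise, and apply the result to gradient methods under drift. Lemma~\ref{lem:step} is an instance of their method with explicit constants, and we claim no novelty for the method. Our contribution is the reduction of the DFOP error to two scalars to which it applies.

\section{Preliminaries}
\label{sec:prelim}
At time $k\ge1$ the learner receives a feature $\bx(k)\in\mathbb{R}^d$ and an output $y(k)$. These are related to the concept $\bw$ by
\begin{equation}
\label{eq:model}
y(k)=\bx(k)^\T\bw(k-1)+\epsilon(k),\qquad \bw(k)=\bw(k-1)+\bs(k),
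\end{equation}
where $\epsilon(k)$ is the noise and $\bs(k)$ is the drift. It is convenient to put $\bw(-1)=\bw(0)$.

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix. When a filtration is given, $\E_k$ is the conditional expectation with respect to its $k$-th $\sigma$-field.

Fix $\mu\in(0,1)$ and let $\lambda=1-\mu$. The discount weights at time $t\ge0$ are
\[
p_{t,0}=\lambda^t,\qquad p_{t,j}=\mu\lambda^{t-j}\quad(1\le j\le t).
\]
They sum to one, and $p_{t,j}=\lambda p_{t-1,j}$ for $j<t$.

\section{One-Step Analysis of DFOP}
\label{sec:main}
\subsection{Algorithm}
Starting from any $\hat\bw(0)$ and any positive definite $R(0)$, DFOP computes
\begin{equation}
\label{eq:dfop}
\begin{aligned}
R(k)&=\lambda R(k-1)+\mu\,\bx(k)\bx(k)^\T,\qquad P(k)=R(k)^{-1},\\
\hat\bw(k)&=\hat\bw(k-1)+\mu P(k)\bx(k)\bigl[y(k)-\bx(k)^\T\hat\bw(k-1)\bigr].
\end{aligned}
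\end{equation}
This is the recursion analyzed in \cite{ZZ17}.\footnote{Written as a rank-one update of $P$, it has the denominator $1-\mu+\mu\,\bx(k)^\T P(k-1)\bx(k)$. Algorithm~1 of \cite{ZZ17} is printed without the second $\mu$. The proof given there uses \eqref{eq:dfop}, which is also Algorithm~2 of that paper with a constant discount and $P$ rescaled.} Its error is $\tilde\bw(k)=\hat\bw(k)-\bw(k)$.

\subsection{Theoretical Guarantee}
Tails are measured by the light-tail condition of \cite{JN08}, on which the proof in \cite{ZZ17} also rests.

\begin{defn}[bounding sequence]
\label{def:bounding}
Let $\{\xi_k\}$ be a martingale-difference sequence in a Euclidean space, so that it is adapted to a filtration and $\E_{k-1}\xi_k=0$. Positive constants $\{b_k\}$ form a \textit{bounding sequence} for it if $\E_{k-1}\exp(\norm{\xi_k}^2/b_k^2)\le e$ almost surely for every $k$.
\end{defn}

The error will be expressed through the discounted noise and the mean squared displacement of the concept,
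\[
\bn(t)=\sum_{j=1}^t\lambda^{t-j}\bx(j)\epsilon(j),\qquad
D(t)=\sum_{j=0}^t p_{t,j}\norm{\bw(t)-\bw(j-1)}^2 .
\]
Fix $t\ge1$, and let $x^*=\max_{1\le k\le t}\norm{\bx(k)}$ and $M=\max\{\norm{R(0)},{x^*}^2\}$. The first lemma involves no probability.

\begin{lemma}
\label{lem:split}
On every sample path,
\[
\norm{\tilde\bw(t)}\le\norm{P(t)}\Bigl\{\lambda^t\norm{R(0)}\,\norm{\tilde\bw(0)}+\mu\norm{\bn(t)}+M\sqrt{D(t)}\Bigr\}.
\]
\end{lemma}

The second lemma will bound both $\bn(t)$ and $D(t)$.

\begin{lemma}
\label{lem:step}
Let $\xi_1,\dots,\xi_t$ be martingale differences for a filtration $\{\mathcal{F}_k\}$, with a constant bounding sequence $b$. Let $Q_0=0$, and let $Q_1,\dots,Q_t$ be nonnegative and adapted. Suppose that for each $k$ there is an $\mathcal{F}_{k-1}$-measurable vector $h_k$ with
\begin{equation}
\label{eq:rec}
Q_k\le\lambda Q_{k-1}+2\langle h_k,\xi_k\rangle+\norm{\xi_k}^2,\qquad \norm{h_k}^2\le\lambda Q_{k-1}.
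\end{equation}
Then $\E\exp\bigl(\mu Q_t/(5b^2)\bigr)\le e$.
\end{lemma}

Together they give the error bound.

\begin{thm}
\label{thm:main}
Suppose that
\begin{itemize}
\item[(i)] the drift $\{\bs(k)\}$ is a martingale-difference sequence for a filtration $\{\mathcal{F}_k\}$, with bounding sequence $\{\gamma_k\}$;
\item[(ii)] the noise $\{\epsilon(k)\}$ is a martingale-difference sequence for a filtration $\{\mathcal{G}_k\}$, with bounding sequence $\{2\sigma_k\}$, and each $\bx(k)$ is $\mathcal{G}_{k-1}$-measurable.
\end{itemize}
Let $\gamma^*=\max_{k\le t}\gamma_k$ and $\sigma^*=x^*\max_{k\le t}\sigma_k$. For every $\delta\in(0,1)$, the inequality
\[
\norm{\bw(t)-\hat\bw(t)}\le\norm{P(t)}\Bigl\{(1-\mu)^t\norm{R(0)}\,\norm{\tilde\bw(0)}
+\sqrt{5\ln(2e/\delta)}\,\bigl[2\sigma^*\mu^{1/2}+\gamma^*M\mu^{-1/2}\bigr]\Bigr\}
\]
holds with probability at least $1-\delta$. On the same event, with $K=\max_{1\le k\le t}\norm{P(k)}$,
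\begin{equation}
\label{eq:original}
\begin{split}
\norm{\bw(t)-\hat\bw(t)}\le K\Bigl\{&(1-\mu)^t\norm{R(0)}\,\norm{\tilde\bw(0)}\\
&+\sqrt2\bigl(1+\sqrt{3\ln(2t/\delta)}\bigr)\bigl[2\sigma^*\mu^{1/2}+\gamma^*(\norm{R(0)}+{x^*}^2)\mu^{-1/2}\bigr]\Bigr\},
\end{split}
\end{equation}
which is the bound of \cite[Theorem~2]{ZZ17}.
\end{thm}

\textbf{Remark.} The three terms account for the initial guess, the noise and the drift. The two filtrations need not be related, so the features may depend on the whole path of the drift, including its future. The quantities $x^*$, $\sigma^*$ and $K$ are the values realized on the sample path, and no deterministic bound on them is assumed. As in \cite{ZZ17}, the statement concerns a fixed time $t$. For bounds valid at all times simultaneously, growth of order $\sqrt{\ln t}$ is unavoidable in discounted least squares \cite{Wu26}.

\textbf{Remark.} In \cite{ZZ17}, $\{\sigma_k\}$ is called both a bounding sequence and a variance proxy sequence. The tail condition in (ii) follows from either meaning. We have also written out two conventions that are used in the proofs of \cite{ZZ17} but left out of the statement: tail bounds are conditional on the past, and the assumptions on the noise hold given the current feature. Without either one, \eqref{eq:original} is false. These points are checked in Appendix~\ref{app:conditions}.

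\section{Conclusion}
\label{sec:conclusion}
We derived the error bound for DFOP from the normal equations and a single induction, used once for the drift and once for the noise. The contraction supplied by forgetting takes the place of the vector concentration theorem and of the union bound over time. Like the original, the bound contains the norm of $P$. Controlling that factor in advance is a separate problem, which requires an excitation condition on the features.

\appendix
\section*{Appendix}
\section{Proof of Theorem \ref{thm:main}}
\label{app:proof}

\subsection{Proof of Lemma \ref{lem:split}}
Multiplying the update in \eqref{eq:dfop} by $R(k)$ gives
\[
R(k)\hat\bw(k)=\lambda R(k-1)\hat\bw(k-1)+\mu\,\bx(k)y(k).
\]
Put $Z_0=R(0)$ and $Z_j=\bx(j)\bx(j)^\T$ for $j\ge1$, so that $R(t)=\sum_{j=0}^tp_{t,j}Z_j$. Unroll the last display, substitute \eqref{eq:model} for $y$, and subtract $R(t)\bw(t)$:
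\begin{equation}
\label{eq:identity}
R(t)\tilde\bw(t)=\lambda^tR(0)\tilde\bw(0)+\mu\,\bn(t)-\sum_{j=0}^tp_{t,j}Z_j\bigl[\bw(t)-\bw(j-1)\bigr].
\end{equation}
Since $\norm{Z_j}\le M$ and the weights sum to one, the last sum has norm at most $M\sqrt{D(t)}$ by the Cauchy--Schwarz inequality. Multiplying by $P(t)$ proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:step}}
By scaling, take $b=1$. We first recall a textbook estimate (cf.\ \cite[Proposition~2.5.2]{Ver18}): for every $\mathcal{F}_{k-1}$-measurable vector $g$,
\begin{equation}
\label{eq:mgf}
\E_{k-1}e^{\langle g,\xi_k\rangle}\le e^{\norm{g}^2}.
\end{equation}
Where $\norm{g}\le1$, the inequality\footnote{For $z\le1$ use $e^z\le1+z+z^2$, and for $z>1$ use $z\le z^2$.} $e^z\le z+e^{z^2}$, the zero mean and Jensen's inequality bound the left side by $\E_{k-1}e^{\norm{g}^2\norm{\xi_k}^2}\le e^{\norm{g}^2}$. Where $\norm{g}>1$, the inequality $2\langle g,\xi_k\rangle\le\norm{g}^2+\norm{\xi_k}^2$ and Jensen's inequality bound it by $e^{(\norm{g}^2+1)/2}\le e^{\norm{g}^2}$.

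Now let $\theta=\mu/5$. Then $\lambda+4\theta=1-\theta$, and in particular $\norm{h_k}^2\le(1-\theta)Q_{k-1}$. By \eqref{eq:rec}, H\"older's inequality and \eqref{eq:mgf},
\begin{align*}
\E_{k-1}e^{\theta Q_k}
&\le e^{\theta\lambda Q_{k-1}}\Bigl(\E_{k-1}e^{2\theta\langle h_k,\xi_k\rangle/(1-\theta)}\Bigr)^{1-\theta}\Bigl(\E_{k-1}e^{\norm{\xi_k}^2}\Bigr)^{\theta}\\
&\le\exp\Bigl(\theta\lambda Q_{k-1}+\frac{4\theta^2\norm{h_k}^2}{1-\theta}+\theta\Bigr)
\le e^{\theta}\bigl(e^{\theta Q_{k-1}}\bigr)^{1-\theta}.
\end{align*}
Jensen's inequality gives $\E e^{\theta Q_k}\le e^\theta(\E e^{\theta Q_{k-1}})^{1-\theta}$. As $Q_0=0$, induction yields $\E e^{\theta Q_k}\le e$ for all $k\le t$.\qed

\subsection{Proof of the Theorem}
\textbf{Drift.} Fix $1\le k\le t$, and let $v_j=\bw(k-1)-\bw(j-1)$ for $0\le j\le k$. These vectors are sums of drift terms up to time $k-1$, hence $\mathcal{F}_{k-1}$-measurable. Since $v_k=0$, we have $\sum_jp_{k,j}\norm{v_j}^2=\lambda D(k-1)$. With $h_k=\sum_jp_{k,j}v_j$, expanding the square gives
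\[
D(k)=\sum_{j=0}^kp_{k,j}\norm{v_j+\bs(k)}^2=\lambda D(k-1)+2\langle h_k,\bs(k)\rangle+\norm{\bs(k)}^2,
\]
and $\norm{h_k}^2\le\lambda D(k-1)$ by convexity. So Lemma~\ref{lem:step} applies to $Q_k=D(k)$ with $b=\gamma^*$.

\medskip\noindent
\textbf{Noise.} Let $m_k=\max_{1\le j\le k}\norm{\bx(j)}$, which is nondecreasing and $\mathcal{G}_{k-1}$-measurable. This time put $Q_0=0$ and
\[
Q_k=\frac{\norm{\bn(k)}^2}{m_k^2},\qquad h_k=\frac{\lambda\,\bn(k-1)}{m_k},\qquad \xi_k=\frac{\bx(k)}{m_k}\,\epsilon(k).
\]
If $m_k=0$, the numerators vanish and we read the quotients as zero. Then $Q_k=\norm{h_k+\xi_k}^2$ and $\norm{h_k}^2\le\lambda Q_{k-1}$, which gives \eqref{eq:rec}. The $\xi_k$ are martingale differences for $\{\mathcal{G}_k\}$ with $\norm{\xi_k}\le|\epsilon(k)|$. So Lemma~\ref{lem:step} applies with $b=2\max_{k\le t}\sigma_k$.

\medskip\noindent
\textbf{Combining the two.} Let $c=\sqrt{5\ln(2e/\delta)}$. In each case, Markov's inequality shows that $\sqrt{Q_t}>cb\mu^{-1/2}$ has probability at most $\delta/2$. Since $m_t=x^*$, with probability at least $1-\delta$ we have both
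\[
\sqrt{D(t)}\le c\,\gamma^*\mu^{-1/2}\qquad\text{and}\qquad\mu\norm{\bn(t)}\le2c\,\sigma^*\mu^{1/2}.
\]
Lemma~\ref{lem:split} now gives the first bound. For \eqref{eq:original}, let $L=\ln(2t/\delta)\ge\ln2$. Then $4\sqrt{3L}\ge3$, so
\[
c^2\le5+5L\le2+4\sqrt{3L}+6L=2\bigl(1+\sqrt{3L}\bigr)^2 .
\]
Finally, $\norm{P(t)}\le K$ and $M\le\norm{R(0)}+{x^*}^2$.\qed

\section{Discussion of the Conditions}
\label{app:conditions}

\subsection{Bounding Sequence and Variance Proxy}
If $\{\sigma_k\}$ is a bounding sequence for the noise, so is $\{2\sigma_k\}$. Suppose instead that $\sigma_k^2$ is a variance proxy, meaning $\E_{k-1}e^{u\epsilon(k)}\le e^{u^2\sigma_k^2/2}$ for all real $u$. Averaging over an independent standard normal variable $G$,
\[
\E_{k-1}e^{\epsilon(k)^2/(4\sigma_k^2)}=\E_G\,\E_{k-1}e^{G\epsilon(k)/(\sqrt2\sigma_k)}\le\E_G\,e^{G^2/4}=\sqrt2<e .
\]
So $\{2\sigma_k\}$ is again a bounding sequence.

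Centered noise terms that are independent of each other and of the features are covered by letting $\mathcal{G}_k$ be generated by all the features and $\epsilon(1),\dots,\epsilon(k)$. If $x^*$ is taken to be a deterministic bound on the features, the measurability of $\bx(k)$ in (ii) can be relaxed. It is then enough that $\{\bx(k)\epsilon(k)\}$ be a martingale-difference sequence for $\{\mathcal{G}_k\}$, and the proof is unchanged with $m_k=x^*$.

\subsection{Necessity of the Two Conventions}
In both examples $d=1$, $R(0)=1$, $\tilde\bw(0)=0$, $\mu=1/t$ with $t$ large, and $r_1,r_2,\dots$ are independent uniform signs. The features are $\pm1$, so $R(k)=1$ and $K=1$.

\textit{The noise must be centered given the feature.} Take no drift and $\bx(k)=\epsilon(k)=r_k$, with $\sigma_k=1$ and $\gamma_k=\mu$. By \eqref{eq:identity}, $\tilde\bw(t)=1-\lambda^t>1/2$. For fixed $\delta$, the right side of \eqref{eq:original} tends to zero.

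\textit{The tail bound must be conditional.} Take no noise, $\bx(k)=1$ and $\bs(k)=Ar_k$. Here $A$ is independent of the signs, equals $\sqrt t$ with probability $e^{-t}$, and is zero otherwise. The drift is a martingale-difference sequence with $\E e^{\bs(k)^2}\le2$, so an unconditional version of Definition~\ref{def:bounding} would allow $\gamma_k=\sigma_k=1$. With probability $(2e)^{-t}$ the first $t$ drift terms all equal $\sqrt t$, and then $|\tilde\bw(t)|=\sqrt t\,(1-\lambda^t)/\mu>t^{3/2}/2$. For $\delta=(2e)^{-t}/2$, the right side of \eqref{eq:original} is $O(t)$.

\end{document}
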